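# Causal Mediation in a Survival Setting with a Time-Dependent Markov Mediator Measured Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural direct and indirect effects on survival through a time-dependent mediator depend on the law of the whole mediator history, and existing estimators rely on repeated measurements. We show that one measurement per subject can be enough. We assume that the mediator is Markov (a finite-state chain, a nondegenerate diffusion of any dimension, or a combination), that it is measured without error, and that the hazard depends on its current value. The jump rates, drift, volatility and hazard in each arm are unknown bounded smooth functions, and survival is followed beyond the horizon of interest. Each subject is measured at an independent random time or, if the coefficients are constant in time, only *before* treatment. In both designs, a rank condition on the conditional survival curves identifies every coefficient, and hence the continuous-time mediation formula. For every choice of mediator dynamics, this condition holds everywhere for almost every hazard. For a scalar diffusion measured at a random time, a hazard that is nowhere locally constant in the mediator suffices for identification. For randomized trials with state space a finite set times a torus, the rank condition yields a multiply robust estimating function and a root-n, asymptotically normal estimator, also under independent right censoring. Without the Markov property, no bounded number of independently timed measurements identifies the effects in general.

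**Keywords:** natural direct effects, natural indirect effects, mediation formula, survival, time-dependent mediator, Markov process, backward equation, identification, influence function, multiple robustness.

## 1. INTRODUCTION

A treatment may prolong life by changing the course of a biomarker, or by lowering the risk attached to each value of that biomarker. Zheng and van der Laan (2012) separated these two actions with a mediation formula that combines the mediator transitions of survivors in one arm with the hazard of the other arm. They worked in discrete time, recorded the mediator at every time point, and left continuous time open. A biomarker, however, evolves continuously, and many studies with long mortality follow-up measure it only once. We ask whether such studies can recover the effect mediated by the entire process.

The established methods for a single measurement treat the mediator as fixed in time (Lange and Hansen (2011), Tchetgen Tchetgen (2011)). Methods for a time-dependent mediator use scheduled visits (Zheng and van der Laan (2017), Didelez (2019), Vansteelandt et al. (2019), Aalen et al. (2020), Díaz et al. (2023)), observed transition times (Deng et al. (2026)), or a trajectory model fitted to sparse repeated measurements (Zeng et al. (2023)). Denz and Timmesfeld (2026) review the area. Repeated measurement appears indispensable, since the formula is built from transition probabilities and a subject measured once shows no transition.

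The way forward is the dependence between the mediator and event processes that made the effects hard to define. A failure time carries information about where the mediator went after it was measured. Take a two-state mediator with constant transition rates and hazards $\lambda(1)\ne\lambda(2)$. If $h_j(t)$ is the observed hazard among subjects who start in state $j$, then

$$h_j(0)=\lambda(j),\qquad h_1'(0)=(\text{rate from 1 to 2})\times\{\lambda(2)-\lambda(1)\}.$$

The speed at which a measurement loses its prognostic value thus reveals a transition rate.

We show that this phenomenon extends to mediators of any dimension with nonparametric dynamics (theorems 1–3). The identifying formula differentiates a regression function, which suggests slow convergence. Nevertheless, on the compact state spaces of section 2.2 and under a rank condition, the natural effects are estimable at the root-n rate (theorems 4 and 5). To our knowledge, these are the first such results for a time-dependent mediator measured once. With time-constant coefficients, they need no post-treatment measurement of the mediator.

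Several ingredients have precedents. Jewell and Nielsen (1993) and Jewell and Kalbfleisch (1996) related marker dynamics to marker-conditional survival. Bal and Uhlmann (2013) recovered the coefficients of a differential equation from sufficiently many of its solutions. Hansen and Scheinkman (1995) derived moment conditions from generators, and Hansen et al. (1998) identified scalar diffusions from linked observations. Our genericity proof uses transversality in the manner of Sauer et al. (1991).

The closest identification results concern population snapshots. Snapshots alone do not determine dynamics in general (Weinreb et al. (2018), Nguyen and Malysheva (2026)). They generically do so for linear equations (Guan et al. (2026)) and, through a rank condition, for autonomous diffusions with a generic initial law (arXiv:2612.19814). Those positive results concern time-constant dynamics without death. Linking each measurement to a failure time lets us allow an unknown hazard and, with random measurement times, arbitrary smooth time dependence.

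Section 2 treats uncensored data: identification in section 2.1, the estimating function in section 2.2, and the estimator in section 2.3. Section 3 adds right censoring, and section 4 discusses limitations. Proofs are in the appendices, the last of which examines what happens without the Markov property.

## 2. NO RIGHT CENSORING

### 2.1 Data and parameters of interest

Let $A\in\{0,1\}$ be a baseline treatment, $T$ the failure time, $t_0$ the horizon of interest, and $\tau>t_0$ the end of follow-up. The mediator $Z_s=(J_s,Y_s)$ takes values in

$$E=\{1,\dots,m\}\times\mathbb X,\qquad \mathbb X=\mathbb R^d\ \text{ or }\ (\mathbb R/2\pi\mathbb Z)^d .$$

The case $d=0$ is a finite-state mediator, and $m=1$ is a diffusion. We write $z=(j,y)$ and $\langle f,g\rangle=\sum_j\int f\cdot g\,dy$. Baseline covariates are suppressed; the identification results can be applied conditionally on them.

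For a function $f$ on $E$, let $\mathbf Df(j,y)$ be the vector of length $q=m+d+d(d+1)/2$ with entries

$$-f(j,y);\qquad f(j+i,y)-f(j,y),\ \ 1\le i<m;\qquad \partial_y^\alpha f(j,y),\ \ 1\le|\alpha|\le2,$$

where labels are added modulo $m$. Arm $a$ is described by a vector $c_a(s,z)\in\mathbb R^q$, which lists the hazard $\lambda_a$, the jump rates, the drift and the second-order coefficients. Put

$$\mathcal A_af=c_a\cdot\mathbf Df=L_af-\lambda_af. \tag{1}$$

In arm $a$, the mediator is the Markov process with generator $L_a$, and

$$T=\inf\Big\{t:\int_0^t\lambda_a(s,Z_s)\,ds\ge U\Big\}, \tag{2}$$

where $U$ is standard exponential and independent of the mediator. We assume the following.

**M1.** Each $c_a$ is smooth on $[0,\tau]\times E$ and bounded together with each derivative. Hazards and jump rates are nonnegative, and the second-order part of $L_a$ is uniformly elliptic.

**M2.** Treatment is randomized, with $\pi_a=P(A=a)>0$. The pre-treatment value $Z_0$ has a positive continuous density $\mu$.

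The mediator is measured at one time $V$, independent of all other variables, provided that $T>V$. We consider two designs.

- **Staggered design.** $V$ has an atom $\rho(0)>0$ at zero and otherwise a positive density $\rho(s)$ on $(0,t_0)$.
- **Baseline design.** $V=0$, so $\rho(0)=1$. In this design $c_0$ and $c_1$ are assumed not to depend on $s$.

An observation $O$ consists of $A$, $V$, the indicators $I(T>t)$ for $t\le\tau$, and $Z_V$ when $T>V$. We observe $n$ independent copies of $O\sim P$. A quantity is *identified* if it agrees across all models of the above form, under the given design, that generate $P$.

#### 2.1.1. Counterfactual failure time and mediation formula

Let $T(a,a')$ be given by (2) with hazard $\lambda_a$ when the mediator starts from $\mu$ and follows $L_{a'}$. Writing $E_{a'}$ for expectation under this mediator law, the mediation formula is

$$\Psi_{a,a'}=P\{T(a,a')>t_0\}=E_{a'}\exp\Big\{-\int_0^{t_0}\lambda_a(s,Z_s)\,ds\Big\}. \tag{3}$$

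The natural direct effect is $\Psi_{1,0}-\Psi_{0,0}$, and the natural indirect effect is $\Psi_{1,1}-\Psi_{1,0}$. These are the effects targeted by the discrete-time formula when the mediator is measured arbitrarily often.

**Lemma 1.** *Under M1–M2, divide $[0,t_0]$ into intervals of length $\Delta$. Record the mediator at the start of each interval and death during it. Then formula (6) of Zheng and van der Laan (2012) equals $\Psi_{a,a'}+O(\Delta)$.*

*Proof.* See Appendix A2. □

#### 2.1.2. Identification

Let $p_a(s,\cdot)$ be the subdensity of $Z_s$ on $\{T>s\}$ in arm $a$. Define the conditional survival curves

$$u_a(s,z;t)=P(T>t\mid Z_s=z,\ T>s,\ A=a),\qquad s\le t\le\tau .$$

They satisfy the backward equation

$$\partial_su_a+c_a\cdot\mathbf Du_a=0,\qquad u_a(t,z;t)=1. \tag{4}$$

At a fixed $(s,z)$, every horizon $t$ supplies a linear equation for the same $q$ unknowns. The Gram matrix of these equations is

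$$\Gamma_a(s,z)=\int_s^\tau \mathbf Du_a(s,z;t)\,\mathbf Du_a(s,z;t)^\top dt. \tag{5}$$

Let $\mathcal S=[0,t_0]$ in the staggered design and $\mathcal S=\{0\}$ in the baseline design.

**Theorem 1.** *Assume M1–M2.*

*(a) If $\Gamma_a$ is nonsingular on a dense subset of $\mathcal S\times E$, then $c_a$ is identified on $[0,t_0]\times E$. Wherever $\Gamma_a$ is nonsingular,*

$$c_a=-\Gamma_a^{-1}\int_s^\tau \mathbf Du_a\,\partial_su_a\,dt. \tag{6}$$

*If the condition holds in both arms, the natural effects are identified.*

*(b) In the baseline design with positive jump rates, the condition is also necessary for identification of $c_a$.*

*Proof.* See Appendix A2. □

The rank condition is a property of the observed law, and some such condition is needed. If $\lambda_0$ is constant, baseline data say nothing about $L_0$, although $\Psi_{1,0}$ generally depends on it. The next theorem shows that failure is exceptional, whatever the dynamics.

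**Theorem 2.** *For each design there is a finite-dimensional space $\mathcal H$ of bounded smooth functions, depending only on $m$ and $d$, with the following property. Let $c_a$ satisfy M1 with $\inf\lambda_a>0$. For Lebesgue-almost every $h\in\mathcal H$ such that $\lambda_a+h\ge0$, replacing $\lambda_a$ by $\lambda_a+h$ makes $\Gamma_a(s,z)$ nonsingular at every $(s,z)\in[0,t_0]\times E$. In the baseline design, the elements of $\mathcal H$ do not depend on time.*

*Proof.* See Appendix A2. □

This is what we mean by "almost every hazard." The same $h$ can be used in both arms, so the result also applies within the null hypotheses $\lambda_0=\lambda_1$ and $L_0=L_1$. Nonsingularity at every point, rather than almost every point, is what will give bounded weights in section 2.2.

For a scalar biomarker, the exceptional set can be replaced by an explicit condition.

**Theorem 3.** *Assume M1–M2, $E=\mathbb R$, and the staggered design. If $\partial_y\lambda_a\ne0$ on a dense subset of $[0,t_0]\times\mathbb R$, then $c_a$ is identified on $[0,t_0]\times\mathbb R$. If this holds in both arms, the natural effects are identified.*

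*Proof.* See Appendix A2. □

### 2.2 Semiparametric inference

For inference we add two conditions.

**P1.** $\mathbb X$ is a torus ($d=0$ is allowed) and $\mu$ is smooth. The $\pi_a$ and the law of $V$ are known. In the staggered design, $\rho$ is bounded away from zero.

**P2.** $\Gamma_0$ and $\Gamma_1$ are nonsingular on $[0,t_0]\times E$.

We treat a slightly more general target. Let $\Pi_0,\Pi_1$ be diagonal 0–1 matrices that sum to the identity, and suppose that $c_*=\Pi_0c_0+\Pi_1c_1$ satisfies M1. Put $\mathcal A_*=c_*\cdot\mathbf D$, let $\dagger$ denote the adjoint, and define $v$ and $r$ by

$$(\partial_s+\mathcal A_*)v=0,\quad v(t_0)=1;\qquad \partial_sr=\mathcal A_*^\dagger r,\quad r(0)=\mu. \tag{7}$$

The target is $\psi=\langle\mu,v(0)\rangle=\langle r(t_0),1\rangle$.

Taking the hazard from arm $a$ and everything else from arm $a'$ gives $\psi=\Psi_{a,a'}$. If some coordinates of $Y$ are time-dependent confounders, with noise independent of the mediator's, their coefficients can be taken from arm $a$ as well. This gives the analogue of the effects in Zheng and van der Laan (2017) and Vansteelandt et al. (2019).

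#### 2.2.1. Estimating function

To first order, an error in $c_a$ enters $\psi$ through its inner product with $r\,\Pi_a\mathbf Dv$. The same error enters (4) through its inner product with $\mathbf Du_a$. We therefore weight the equations (4) so that the two contributions cancel.

Let $\nu$ be Lebesgue measure on $[0,\tau]$ plus a unit mass at $t_0$. We seek weights $w_a$, defined for $s\le t\wedge t_0$, such that

$$\int_{[s,\tau]}w_a(s,z;t)\,\mathbf Du_a(s,z;t)\,\nu(dt)=r\,\Pi_a\mathbf Dv,\qquad w_a(t_0,z;t)=0\ \text{ for }t>t_0. \tag{8}$$

The second requirement removes a boundary term that would call for a measurement exactly at $t_0$. With $\kappa_a$ the first diagonal entry of $\Pi_a$, a solution is

$$\begin{aligned}
\zeta_a&=r\,\{\Pi_a\mathbf Dv-\kappa_a\mathbf Du_a(\cdot\,;t_0)\},\\
w_a(\cdot\,;t_0)&=\kappa_ar,\qquad
w_a(\cdot\,;t)=\mathbf Du_a(\cdot\,;t)^\top\Gamma_a^{-1}\zeta_a\quad(t\ne t_0).
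\end{aligned} \tag{9}$$

The first part of (8) follows from (5). For the second, at $s=t_0$ both $v$ and $u_a(\cdot\,;t_0)$ equal 1. Since $\Pi_a\mathbf D1=\kappa_a\mathbf D1$, we get $\zeta_a(t_0)=0$.

Bars will denote working values, which may be misspecified. We require that:

- $\bar u_a$ is smooth and equals 1 at $t=s$. In the baseline design it depends on $(s,t)$ only through $t-s$.
- $\bar p_a$ is smooth and positive.
- $\bar c_a$ is smooth, $\bar c_*$ is uniformly elliptic, and $\bar v$ solves the first equation of (7) with $\bar c_*$.
- $\bar w_a$ is smooth in $(s,y)$, with each derivative bounded uniformly in $t$, and satisfies the second part of (8).

Write

$$[f,g]=\int\nu(dt)\int_0^{t\wedge t_0}\langle f(s;t),g(s;t)\rangle\,ds,\qquad
\bar\ell_a=-\partial_s\bar w_a+\bar{\mathcal A}_a^\dagger\bar w_a,$$

$$\bar{\mathcal L}_af=[\bar\ell_a,f]-\int\langle\bar w_a(0;t),f(0;t)\rangle\,\nu(dt).$$

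For $t\ge V$, define the residual $e_a(t)=I(T>t)-I(T>V)\,\bar u_a(V,Z_V;t)$. In the staggered design, let

$$b_a(t)=\big\{I(0<V\le t)\,\bar\ell_a(V,Z_V;t)-I(V=0)\,\bar w_a(0,Z_0;t)\big\}\,e_a(t).$$

In the baseline design, let

$$b_a(t)=\int_0^{t\wedge t_0}\bar\ell_a(s,Z_0;t)\,e_a(t-s)\,ds-\bar w_a(0,Z_0;t)\,e_a(t).$$

The estimating function is

$$\begin{aligned}
\bar\phi(O)&=\frac{I(V=0)}{\rho(0)}\,\bar v(0,Z_0)-\sum_{a=0}^1\Big\{[\bar w_a,(\partial_s+\bar{\mathcal A}_a)\bar u_a]+B_a(O)\Big\},\\
B_a(O)&=\frac{I(A=a)}{\pi_a\,\rho(V)\,\bar p_a(V,Z_V)}\int b_a(t)\,\nu(dt),
\end{aligned} \tag{10}$$

with $B_a=0$ when $T\le V$. We write $\phi$ for (10) at the true values, with weights (9).

No ratio of path densities appears in (10). In particular, the arms may have different volatilities, and hence mutually singular path laws.

#### 2.2.2. Robustness of the estimating function

Let $\theta_a=p_a/\bar p_a$, evaluated at $(s,z)$ in the staggered design and at $(0,z)$ in the baseline design. Let

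$$R_a=r\,\Pi_a\mathbf D\bar v-\int_{[s,\tau]}\bar w_a\,\mathbf Du_a\,\nu(dt).$$

**Lemma 2.** *Under M1, M2 and P1,*

$$P\bar\phi-\psi=\sum_{a=0}^1\Big\{\int_0^{t_0}\langle\bar c_a-c_a,R_a\rangle\,ds-\bar{\mathcal L}_a\big((u_a-\bar u_a)(\theta_a-1)\big)\Big\}. \tag{11}$$

*Hence $P\bar\phi=\psi$ if both of the following hold in each arm:*

*R1. $\bar c_a=c_a$ or $R_a=0$;*

*R2. $\bar u_a=u_a$ or $\bar p_a=p_a$.*

*Proof.* See Appendix A2. □

### 2.3 Estimator

Split the sample into two halves and proceed as follows.

1. On each half, compute smooth estimates $\hat u_a$ and $\hat p_a$, with $\hat u_a$ restricted as in section 2.2.1. The baseline design needs $\hat p_a$ only at $s=0$.
2. Compute $\hat\Gamma_a$ and $\hat c_a$ from (5) and (6).
3. Solve (7) with $\hat c_*$ and initial value $\hat p_0(0,\cdot)$. Compute $\hat w_a$ from (9).
4. Evaluate (10) at each observation, using the estimates from the other half. Let $\hat\psi$ be the average.

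If a step is undefined, set $\hat\psi=0$. Let $\delta_n$ be the largest value, over arms and halves, of $\|\hat u_a-u_a\|_{C^5}+\|\hat p_a-p_a\|_{C^5}$, with norms taken over $s\le t_0$.

**Theorem 4.** *Assume M1, M2, P1 and P2, under either design. If $\delta_n=o_P(n^{-1/4})$, then*

$$\sqrt n(\hat\psi-\psi)=\frac1{\sqrt n}\sum_{i=1}^n\{\phi(O_i)-\psi\}+o_P(1).$$

*The function $\phi$ is bounded, so the limit law is $N(0,\operatorname{Var}\phi)$. The sample variance of the values in step 4 is consistent for $\operatorname{Var}\phi$. The kernel estimators of Appendix A3 satisfy the condition on $\delta_n$ with no further assumption.*

*Proof.* See Appendices A2 and A3. □

Differences of these estimators estimate the natural effects, and Wald intervals are asymptotically valid whenever the limiting variance is positive. Theorem 2 then gives the following.

**Corollary 1.** *Under M1, M2 and P1, in either design, for every pair of mediator dynamics and almost every pair of hazards, the natural direct and indirect effects have root-n, asymptotically normal estimators that use at most one mediator measurement per subject.*

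## 3. RIGHT CENSORING

Let $C>0$ be a censoring time and $\tilde T=T\wedge C$. We now observe $\tilde T$ and the event type during $[0,\tau]$, and we observe $Z_V$ only if $\tilde T>V$. Put $Q_a(t)=1/P(C>t\mid A=a)$.

Define $\phi^C$ by replacing each indicator $I(T>t)$ in the residuals, including the one at $t=V$, by $I(\tilde T>t)Q_A(t)$. The result is affine in $Q$:

$$\phi^C(O)=\phi^\circ(O)+\sum_a\int Q_a(t)\,N_a(dt;O).$$

Here $\phi^\circ$ collects the terms without residuals, and $N_a$ is the signed measure read off from $-B_a$. Let $\hat Q_a$ be the reciprocal of the Kaplan–Meier estimator of the censoring survival function, and let $k_a(O;t)$ be its influence function.

**Theorem 5.** *Suppose that $C$ is independent of $(V,Z,T)$ given $A$, and that $P(C>\tau\mid A)>0$. Then theorems 1 and 3 hold for the censored data. Under M1, M2, P1 and P2, make the above replacement, with $\hat Q_a$, in (10) and in the estimators of Appendix A3. The resulting $\hat\psi$ is asymptotically linear with influence function*

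$$\phi^C(O)-\psi+\sum_a\int k_a(O;t)\,(PN_a)(dt).$$

*Proof.* See Appendix A2. □

## 4. SUMMARY AND DISCUSSION

For a Markov mediator, survival follow-up can take the place of repeated measurement. It generically identifies the dynamics in any dimension and, under P1, supports root-n inference on the effects mediated by the whole process.

The assumptions are substantial. The state must be measured exactly and must contain the confounders of the mediator–outcome relation. The baseline design attributes every change in prognostic value to movement of the mediator, so it excludes aging and waning effects that the state does not capture. The staggered design allows both. Appendix A4 shows that the Markov property cannot simply be dropped, and bounds the ambiguity that remains without it.

We do not claim that $\hat\psi$ is efficient, since (8) generally has many solutions. Its weights involve $\Gamma_a^{-1}$, so its variance may be large when the mediator is weakly prognostic. The results are asymptotic, and we have not studied finite-sample performance. Optimal weights, inference on unbounded state spaces, and unknown measurement error remain open.

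## APPENDIX A1

### Facts about parabolic equations

For noninteger $l>0$, let $H^l$ be the parabolic Hölder space, in which a $y$-derivative counts once and an $s$-derivative counts twice.

**F1.** Let $\mathcal A$ be uniformly elliptic with coefficients in $H^l$. Then

$$f\mapsto\big((\partial_s+\mathcal A)f,\ f(t,\cdot)\big)$$

is an isomorphism from $H^{l+2}([0,t]\times E)$ onto $H^l\times C^{l+2}(E)$. The same holds forward in time, and no sign condition on the zeroth-order terms is needed.

For $m=1$ this is Theorem IV.5.1 of Ladyženskaja et al. (1968). For $m>1$ the components are coupled only at order zero, and the scalar result extends by interpolation, the supremum bound and the method of continuity. For $d=0$ it is a statement about linear ordinary differential equations.

**F2.** Under M1, $u_a$ is the unique bounded smooth solution of (4), by F1 and the Feynman–Kac formula. It is jointly smooth up to $t=s$. To see this, extend the coefficients smoothly in time and use $t-s$ as the time variable. Then $t$ is a smooth parameter of the coefficients, and F1 applies to difference quotients in $t$.

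**F3.** For bounded smooth $g$ with bounded derivatives, Dynkin's formula gives $\frac d{ds}\langle p_a,g\rangle=\langle p_a,\mathcal A_ag\rangle$. Also $p_a>0$, because discarding the paths on which $J$ jumps leaves a nondegenerate diffusion killed at a bounded rate. Under P1, $p_a$ is smooth by F1, and hence bounded away from zero.

## APPENDIX A2

### Proof of Lemma 1

Put $s_k=k\Delta$ and $K=t_0/\Delta$. Let $P_k^a$ be the killed transition operator of arm $a$ from $s_{k-1}$ to $s_k$. The survival factor in the discrete formula is $P_k^a1$. The next mediator value has kernel $P_k^{a'}(z,dz')/P_k^{a'}1(z)$. The formula therefore equals $\langle\mu,G_1\cdots G_K1\rangle$, where

$$G_kf=\frac{P_k^a1}{P_k^{a'}1}\,P_k^{a'}f .$$

Each $G_k$ is a contraction in the supremum norm. Two applications of Dynkin's formula give $P_k^af=f+\Delta\mathcal A_af+O(\Delta^2)$, uniformly over $f$ bounded in $C^4$. Hence

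$$G_kf=f+\Delta(L_{a'}-\lambda_a)f+O(\Delta^2).$$

Let $v$ solve $(\partial_s+L_{a'}-\lambda_a)v=0$ with $v(t_0)=1$, so that $\Psi_{a,a'}=\langle\mu,v(0)\rangle$. Then $G_kv(s_k)=v(s_{k-1})+O(\Delta^2)$. Summing the $K$ errors proves the lemma. □

### Proof of Theorem 1

We omit the index $a$.

(a) The law $P$ determines $\mu$. By positivity and continuity (F2, F3), it determines $u(s,z;t)$ for $s\in\mathcal S$. In the baseline design, $u(s,z;t)=u(0,z;t-s)$ supplies the other values of $s$.

Multiplying (4) by $\mathbf Du$ and integrating over $t$ gives

$$\Gamma c=-\int_s^\tau\mathbf Du\,\partial_su\,dt .$$

Any other model generating $P$ has a coefficient vector satisfying the same equation. The two vectors agree on a dense subset of $\mathcal S\times E$, and so on all of it by continuity. In the baseline design this determines them at all times. Finally, $\mu$, $c_0$ and $c_1$ determine (3).

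(b) If the condition fails, $\Gamma(0,\cdot)$ is singular on a nonempty open set. Near a point where its rank is maximal over that set, the rank is constant. There is therefore a smooth, compactly supported $\xi\not\equiv0$ with $\Gamma(0,z)\xi(z)=0$.

By (5), $\xi\cdot\mathbf Du(0,z;t)=0$ for all $t\le\tau$. Setting $t=0$ shows that the hazard entry of $\xi$ vanishes. Thus $c+\varepsilon\xi$ satisfies M1 for small $\varepsilon$. The function $u$ also solves (4) with these coefficients, so by uniqueness they generate the same $P$. □

### Proof of Theorem 2

We omit the index $a$, fix $L$, and let $\lambda$ denote the perturbed hazard.

*Step 1: reduction to derivatives of the hazard.* Put $f_k(s,z)=\partial_t^ku(s,z;t)|_{t=s}$. Differentiating in $s$ and using (4) gives

$$f_0=1,\qquad f_{k+1}=(\partial_s+L-\lambda)f_k. \tag{12}$$

If $\Gamma(s,z)\xi=0$, then $\xi\cdot\mathbf Du(s,z;t)=0$ for all $t\in[s,\tau]$. Since $s<\tau$, it follows that $\xi\cdot\mathbf Df_k(s,z)=0$ for all $k$. It suffices to show that the vectors $\mathbf Df_k(s,z)$ span $\mathbb R^q$.

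*Step 2: the baseline design with $d=0$.* Take $\mathcal H=\mathbb R^m$. The determinant of $(f_0,\dots,f_{m-1})$ is a polynomial in $\lambda$. Its part of highest degree is, up to sign, the Vandermonde determinant. It is therefore nonzero for almost every $\lambda$. As $f\mapsto\mathbf Df(j)$ is invertible, this settles the case, which we exclude from now on.

*Step 3: a triangular structure.* Give the derivative $\partial_s^l\partial_y^\beta\lambda(s,i,y)$ the weight $2l+|\beta|$. Let $\sigma_i(\partial_y)$ be the second-order part of $L$ at label $i$, with coefficients frozen at the point $(s,y)$ under consideration. We claim that

$$\partial_y^\alpha f_{k+1}(s,i,y)=-\partial_y^\alpha\{\partial_s+\sigma_i(\partial_y)\}^k\lambda(s,i,y)+\text{remainder}. \tag{13}$$

The remainder is a polynomial, with smooth coefficients, in derivatives of $\lambda$ at $(s,y)$, at any label, each of weight less than $2k+|\alpha|$.

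For $k=0$ there is no remainder. In (12), the first-order terms, the jump terms and multiplication by $\lambda$ raise the highest weight by at most one. Only $\partial_s$ and the second-order part raise it by two, and only when no derivative falls on a coefficient. This proves (13) for $\alpha=0$ by induction. Differentiating in $y$ gives the general case.

Fix a label $j$ and put $K=q+d+1$. Let $M$ be the $q\times K$ matrix whose columns are indexed by $k=0,2,\dots,2(K-1)$ and have entries

$$f_{k+1}(s,i,y)\quad(1\le i\le m),\qquad \partial_y^\alpha f_{k+1}(s,j,y)\quad(1\le|\alpha|\le2).$$

Each column is the image of $\mathbf Df_{k+1}(s,j,y)$ under one fixed invertible matrix. We must show that $M$ has rank $q$.

Group the entries of $M$ by the weight $2k+|\alpha|$. Because $k$ is even and $|\alpha|\le2$, the weight determines both $k$ and $|\alpha|$. Within a group, the leading linear forms in (13) are linearly independent:

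- Entries with different labels involve different variables.
- Entries with the same label have symbols $\{\omega_0+\sigma_i(\omega)\}^k\omega^\alpha$. These are distinct monomials times one nonzero polynomial.

In the baseline design we set $\omega_0=0$, and the polynomial remains nonzero because $d\ge1$ and $L$ is elliptic.

The differential of $M$ with respect to the derivatives of $\lambda$ is thus block triangular, with surjective diagonal blocks. Solving in order of increasing weight shows that it is surjective.

*Step 4: a dimension count.* Let $\mathcal H$ be spanned by the functions $s^lg(y)$, placed on one label at a time, where $l\le4K$ and $g$ is a trigonometric polynomial of degree at most $4K$. In the baseline design take only $l=0$.

The matrix $M$ involves derivatives of order less than $4K$. At any point $(s^\circ,y^\circ)$, elements of $\mathcal H$ realize arbitrary values of the relevant derivatives, through products of the factors $s-s^\circ$ and $\sin(y_i-y_i^\circ)$.

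Extend the coefficients smoothly to an open time interval, and define $M$ by (12) for all $h\in\mathcal H$. By step 3, $(h,s,y)\mapsto M$ is a submersion. The matrices of rank $q'<q$ form a submanifold of codimension

$$(q-q')(K-q')\ge K-q+1=d+2 .$$

Its preimage is a manifold of dimension at most $\dim\mathcal H+(d+1)-(d+2)<\dim\mathcal H$. The projection of that preimage onto $\mathcal H$ is Lebesgue-null. A finite union over $q'$ and $j$ completes the proof. □

### Proof of Theorem 3

Two models generating $P$ have the same $u$ and $p$ for $s\le t_0$. They also have the same hazard, since $\lambda=-\partial_tu|_{t=s}$. The difference of their generators is therefore $\mathcal B=\beta\partial_y+\gamma\partial_y^2$. By (4) and F3,

$$\mathcal Bu=0,\qquad\langle p,\mathcal Bg\rangle=0$$

for every $s\le t_0$ and every bounded smooth $g$ with bounded derivatives.

Fix $s$ and $t$. For $\chi\in C_c^\infty(\mathbb R)$, choose $g$ with $g'=\chi\,\partial_yu$. Then

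$$\mathcal Bg=\chi\,\mathcal Bu+\gamma\chi'\partial_yu=\gamma\chi'\partial_yu .$$

Thus $\int p\gamma\,\partial_yu\,\chi'\,dy=0$ for all $\chi$, so $p\gamma\,\partial_yu$ is almost everywhere constant in $y$. It is integrable, so the constant is zero. Since $p>0$, continuity gives $\gamma\,\partial_yu=0$ everywhere.

Differentiating at $t=s$ gives $\gamma\,\partial_y\lambda=0$, and hence $\gamma=0$ by density. Differentiating $\mathcal Bu=0$ in the same way gives $\beta\,\partial_y\lambda=0$, and hence $\beta=0$. □

### Proof of Lemma 2

By (7), $\frac d{ds}\langle r,\bar v\rangle=\langle r,(c_*-\bar c_*)\cdot\mathbf D\bar v\rangle$. Integrating over $[0,t_0]$ gives

$$\langle\mu,\bar v(0)\rangle-\psi=\sum_a\int_0^{t_0}\langle\bar c_a-c_a,\ r\,\Pi_a\mathbf D\bar v\rangle\,ds. \tag{14}$$

Next, integrate by parts in $s$ and move $\bar{\mathcal A}_a$ to its adjoint:

$$[\bar w_a,(\partial_s+\bar{\mathcal A}_a)(u_a-\bar u_a)]=\bar{\mathcal L}_a(u_a-\bar u_a).$$

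There is no boundary term at $s=t\wedge t_0$. For $t\le t_0$, both $u_a$ and $\bar u_a$ equal 1 there. For $t>t_0$, the weight vanishes there.

By (4), $(\partial_s+\bar{\mathcal A}_a)u_a=(\bar c_a-c_a)\cdot\mathbf Du_a$. Therefore

$$[\bar w_a,(\partial_s+\bar{\mathcal A}_a)\bar u_a]+\bar{\mathcal L}_a(u_a-\bar u_a)=\int_0^{t_0}\Big\langle\bar c_a-c_a,\int_{[s,\tau]}\bar w_a\mathbf Du_a\,\nu(dt)\Big\rangle ds. \tag{15}$$

Given $A=a$, $V=s$, $T>s$ and $Z_s=z$, the residual $e_a(t)$ has mean $(u_a-\bar u_a)(s,z;t)$. In the baseline design, $e_a(t-s)$ has that same mean given $A=a$ and $Z_0=z$. In either design, then,

$$PB_a=\bar{\mathcal L}_a\{(u_a-\bar u_a)\theta_a\}.$$

The first term of (10) has mean $\langle\mu,\bar v(0)\rangle$. Substituting these two means into $P\bar\phi$ and using (14) and (15) gives (11). □

### Proof of Theorem 4

*Step 1: stability.* Let $(\bar u_a,\bar p_a)$ be within $\delta$ of the truth in $C^5$, and construct the other working values as in section 2.3. All bounds below hold for sufficiently small $\delta$, with constants depending only on the true model and the design.

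By P2 and compactness, the eigenvalues of $\Gamma_a$ are bounded away from zero. Formulas (5) and (6) use at most two derivatives of $u_a$. Hence

$$\|\bar\Gamma_a^{-1}-\Gamma_a^{-1}\|_{C^3}+\|\bar c_a-c_a\|_{C^3}=O(\delta).$$

In particular, $\bar c_*$ is uniformly elliptic. Also $\bar p_a$ is bounded away from zero, by F3.

The operator $\bar{\mathcal A}_*-\mathcal A_*$ has norm $O(\delta)$ from $H^{9/2}$ to $H^{5/2}$. The coefficients of its adjoint are $O(\delta)$ in $C^1$, so the adjoint has norm $O(\delta)$ from $H^{5/2}$ to $H^{1/2}$. Fact F1 and a Neumann series give

$$\|\bar v-v\|_{H^{9/2}}+\|\bar r-r\|_{H^{5/2}}=O(\delta).$$

These bounds control one $s$-derivative, and two $y$-derivatives, of every factor in (9). Thus $\bar w_a-w_a$ and $\bar\ell_a-\ell_a$ are uniformly $O(\delta)$. It follows from (10) that $\phi$ is bounded and that

$$\sup_O|\bar\phi(O)-\phi(O)|=O(\delta). \tag{16}$$

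*Step 2: bias.* By construction, the working values satisfy (8) with bars throughout. Consequently

$$R_a=(r-\bar r)\,\Pi_a\mathbf D\bar v-\int_{[s,\tau]}\bar w_a\,\mathbf D(u_a-\bar u_a)\,\nu(dt)=O(\delta).$$

Both terms of (11) are then products of two errors, so

$$P\bar\phi-\psi=O(\delta^2),\qquad P\phi=\psi. \tag{17}$$

*Step 3: sampling error.* We use the standard cross-fitting argument (Chernozhukov et al. (2018)). With probability tending to one, $\delta_n$ is small enough for steps 1 and 2. Let $P_n'$ be the empirical law of one half, and let $\hat\phi$ be fitted on the other. Then

$$P_n'\hat\phi-\psi=(P_n'-P)\phi+(P_n'-P)(\hat\phi-\phi)+(P\hat\phi-\psi).$$

Conditionally on the training half, the second term is centered, and by (16) its variance is $o_P(1/n)$. The third term is $o_P(n^{-1/2})$ by (17). Averaging over the two halves gives the expansion. Consistency of the sample variance follows from (16) and the law of large numbers. □

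### Proof of Theorem 5

Independent censoring identifies $Q_a$ on $[0,\tau]$. Moreover,

$$E\{I(\tilde T>t)Q_A(t)\mid A,V,Z,T\}=I(T>t). \tag{18}$$

The censored law therefore determines the uncensored law, and conversely once $Q$ is given. This proves the identification claims.

With $Q$ known, (18) preserves (17), and boundedness of $Q$ preserves (16). The proof of theorem 4 then gives the influence function $\phi^C-\psi$.

The process $\sqrt n(\hat Q_a-Q_a)$ is uniformly asymptotically linear and asymptotically tight in the supremum norm on $[0,\tau]$ (van der Vaart (1998), Chapter 20). In the preliminary estimators, we compute $\hat Q_a$ on the training half; Appendix A3 shows that their rate is unchanged. In step 4, using $\hat Q_a$ adds the term

$$\sum_a\int(\hat Q_a-Q_a)\,d(P_n\hat N_a),$$

where $P_n\hat N_a$ is the sample average of the fitted measures.

The bounds leading to (16) show that $\hat N_a-N_a$ has total variation $O(\delta_n)$, uniformly in $O$. We may therefore replace $\hat N_a$ by $N_a$ at a cost of $o_P(n^{-1/2})$.

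The measures $P_nN_a-PN_a$ have bounded total variation, and their integrals against any fixed bounded measurable function tend to zero. By tightness, $\sqrt n(\hat Q_a-Q_a)$ lies, with arbitrarily high limiting probability, arbitrarily close to a finite set of such functions. We may thus replace $P_nN_a$ by $PN_a$, again at a cost of $o_P(n^{-1/2})$. The linear expansion of $\hat Q_a$ gives the stated influence function. □

## APPENDIX A3

### Preliminary estimators

We construct estimators with $\delta_n=O_P(n^{-3/10})$ under M1, M2 and P1. The tuning is chosen to keep the proof short.

In the staggered design, put

$$F_a(s,z,x)=p_a(s,z)\,u_a\{s,z;s+(\tau-s)x\}\quad\text{on }[0,t_0]\times E\times[0,1].$$

This function is smooth. For bounded $g$, the integral $\int gF_a$ is the mean of

$$\frac{I(A=a,\,V>0)}{\pi_a\rho(V)}\int_0^1g(V,Z_V,x)\,I\{T>V+(\tau-V)x\}\,dx. \tag{19}$$

In the baseline design, put $F_a(z,x)=\mu(z)u_a(0,z;\tau x)$, and replace (19) by

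$$\pi_a^{-1}I(A=a)\int_0^1g(Z_0,x)\,I(T>\tau x)\,dx .$$

Let $N=2d+9$. Choose $\mathcal K\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,2N-1$. For a torus coordinate, use the periodized kernel $h^{-1}\mathcal K\{(y'-y)/h\}$. For an interval coordinate, use

$$\chi(x)\,h^{-1}\mathcal K\{(x'-x)/h\}+\{1-\chi(x)\}\,h^{-1}\mathcal K\{(x-x')/h\},$$

where $\chi$ is smooth, equals 1 near the left endpoint and equals 0 near the right endpoint. Let $\hat F_a$ be the sample mean of (19), with $g$ the product of these kernels and the indicator that the labels match.

Taylor's formula gives $\|E\hat F_a-F_a\|_{C^5}=O(h^{2N})$. There are at most $d+2$ continuous coordinates, so every derivative of a summand of order at most $d+7$ is $O(h^{-N})$. The $L^2$ Sobolev space of order $d+7$ embeds in $C^5$ on this domain. Computing variances in that space gives

$$\|\hat F_a-E\hat F_a\|_{C^5}=O_P(n^{-1/2}h^{-N}).$$

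With $h=n^{-1/(5N)}$, the total error is $O_P(n^{-3/10})$. Under censoring, (18) preserves the mean, and estimating $Q_a$ adds another $O_P(n^{-1/2}h^{-N})$.

Finally, let $\hat p_a$ be $\hat F_a$ at $x=0$. Let $\hat u_a=\hat F_a/\hat p_a$, evaluated at $x=(t-s)/(\tau-s)$ in the staggered design and at $x=(t-s)/\tau$ in the baseline design. Then $\hat u_a=1$ at $t=s$. Since $p_a$ and $\tau-s$ are bounded away from zero, the rate carries over. □

## APPENDIX A4

### Mediators that are not Markov

We now let the mediator have an arbitrary law on right-continuous paths in each arm. We keep (2) and (3), with bounded continuous hazards.

**Proposition 1.**

*(a) For every $K$ there are a two-state model satisfying M1, M2 and P2, and a non-Markov model with the same hazards, that have different values of $\Psi_{1,0}$ but generate the same data under every design with at most $K$ independently chosen measurement times.*

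*(b) In the staggered design, suppose that for each $s$ the law of $Z_s$ in arm 0 is absolutely continuous with respect to that in arm 1. Put*

$$H=\int_0^{t_0}(\lambda_0-\lambda_1)(s,Z_s)\,ds,\qquad \Omega=\int_0^{t_0}\operatorname{osc}_z(\lambda_0-\lambda_1)(s,z)\,ds,$$

*where osc is the supremum minus the infimum. Then $\Psi^-=\Psi_{0,0}\exp E(H\mid T>t_0,A=0)$ is identified, and*

$$\Psi^-\le\Psi_{1,0}\le\Psi^-e^{\Omega^2/8}.$$

*Proof.* (a) Take positive constant jump rates and time-constant hazards. Choose the differences $\gamma_a=\lambda_a(2)-\lambda_a(1)$ nonzero and distinct. Then P2 holds, because $f_0$ and $f_1$ in (12) are linearly independent.

Divide $[0,t_0]$ into $K+2$ intervals, and let $X_i$ be the time spent in state 2 during interval $i$. Work under the mediator law of arm 0. Given the states at the ends of interval $i$, the variable $X_i$ has infinite support. So $1$, $e^{-\gamma_0X_i}$ and $e^{-\gamma_1X_i}$ are linearly independent.

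Let $g_i$ be the residual of the third function after conditional least-squares projection on the first two. It is bounded. Given the endpoint states,

$$E_0g_i=0,\qquad E_0\,g_ie^{-\gamma_0X_i}=0,\qquad E_0\,g_ie^{-\gamma_1X_i}>0. \tag{20}$$

Multiply the mediator law of arm 0 by $1+\varepsilon\prod_ig_i$. For small $\varepsilon>0$, this gives a probability law.

Fix measurement times $s_1,\dots,s_K$ and a horizon $t$. Some interval contains none of these $K+1$ times in its interior. Condition on the path outside that interior. The Markov property and the first two equalities in (20) give

$$E_0\Big[\prod_ig_i\cdot f(Z_{s_1},\dots,Z_{s_K})\,e^{-\int_0^t\lambda_0(Z_s)\,ds}\Big]=0$$

for every $f$. The joint law of the measurements and $T$ is therefore unchanged.

Now condition instead on the states at all interval endpoints. The intervals become independent, and the inequality in (20) shows that $\Psi_{1,0}$ strictly increases. The new law is not Markov: we may assume $K\ge2$, and then it has the same two-time marginals as the original chain but differs from it.

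(b) By right continuity and bounded convergence,

$$\lambda_a(s,Z_s)=\lim_{t\downarrow s}\frac{P(T\le t\mid Z_s,\,T>s,\,A=a)}{t-s}.$$

By the absolute continuity assumption, both hazards are identified almost everywhere under the law of $Z_s$ in arm 0. The law of $Z_s$ given $T>t_0$ and $A=0$ is observed for almost every $s$. Hence $\Psi^-$ is identified.

From (2) and (3), $\Psi_{1,0}=\Psi_{0,0}\,E(e^H\mid T>t_0,A=0)$. The variable $H$ lies in an interval of length $\Omega$. Jensen's inequality gives the lower bound, and Hoeffding's lemma gives the upper bound. □

## REFERENCES

Aalen, O., M. Stensrud, V. Didelez, R. Daniel, K. Røysland, and S. Strohmaier (2020): "Time-dependent mediators in survival analysis: Modeling direct and indirect effects with the additive hazards model," *Biometrical Journal*, 62, 532–549.

arXiv:2612.19814 (2026): "On the identifiability of autonomous stochastic differential equations from time marginals."

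Bal, G. and G. Uhlmann (2013): "Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions," *Communications on Pure and Applied Mathematics*, 66, 1629–1652.

Chernozhukov, V. et al. (2018): "Double/debiased machine learning for treatment and structural parameters," *The Econometrics Journal*, 21, C1–C68.

Deng, Y., H. Wei, D. Zeng, R. Song, and X.-H. Zhou (2026): "Estimating treatment effects through intermediate-event pathways with multi-state data," arXiv:2608.22608.

Denz, R. and N. Timmesfeld (2026): "Causal mediation analysis with a time-dependent mediator, time-dependent confounders and a time-to-event outcome: Revisiting the difference method," arXiv:2608.13094.

Díaz, I., N. Williams, and K. Rudolph (2023): "Efficient and flexible causal mediation with time-varying mediators, treatments, and confounders," arXiv:2203.15085.

Didelez, V. (2019): "Defining causal mediation with a longitudinal mediator and a survival outcome," *Lifetime Data Analysis*, 25, 593–610.

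Guan, V. et al. (2026): "Identifying drift, diffusion, and causal structure from temporal snapshots," *Journal of Machine Learning Research*, 27; arXiv:2410.22729.

Hansen, L. and J. Scheinkman (1995): "Back to the future: Generating moment implications for continuous-time Markov processes," *Econometrica*, 63, 767–804.

Hansen, L., J. Scheinkman, and N. Touzi (1998): "Spectral methods for identifying scalar diffusions," *Journal of Econometrics*, 86, 1–32.

Jewell, N. and J. Kalbfleisch (1996): "Marker processes in survival analysis," *Lifetime Data Analysis*, 2, 15–29.

Jewell, N. and J. Nielsen (1993): "A framework for consistent prediction rules based on markers," *Biometrika*, 80, 153–164.

Ladyženskaja, O., V. Solonnikov, and N. Ural'ceva (1968): *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society.

Lange, T. and J. Hansen (2011): "Direct and indirect effects in a survival context," *Epidemiology*, 22, 575–581.

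Nguyen, N. and V. Malysheva (2026): "Beyond gradient flow: Identifiability and recovery from distribution snapshots," arXiv:2609.35060.

Sauer, T., J. Yorke, and M. Casdagli (1991): "Embedology," *Journal of Statistical Physics*, 65, 579–616.

Tchetgen Tchetgen, E. (2011): "On causal mediation analysis with a survival outcome," *The International Journal of Biostatistics*, 7.

van der Vaart, A. (1998): *Asymptotic Statistics*, Cambridge University Press.

Vansteelandt, S., M. Linder, S. Vandenberghe, J. Steen, and J. Madsen (2019): "Mediation analysis of time-to-event endpoints accounting for repeatedly measured mediators subject to time-varying confounding," *Statistics in Medicine*, 38, 4828–4840.

Weinreb, C., S. Wolock, B. Tusi, M. Socolovsky, and A. Klein (2018): "Fundamental limits on dynamic inference from single-cell snapshots," *Proceedings of the National Academy of Sciences*, 115, E2467–E2476.

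Zeng, S. et al. (2023): "A causal mediation model for longitudinal mediators and survival outcomes with an application to animal behavior," arXiv:2104.08344.

Zheng, W. and M. van der Laan (2012): "Causal mediation in a survival setting with time-dependent mediators," U.C. Berkeley Division of Biostatistics Working Paper Series.

Zheng, W. and M. van der Laan (2017): "Longitudinal mediation analysis with time-varying mediators and exposures, with application to survival outcomes," *Journal of Causal Inference*, 5.
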